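# A finite-dimensional space of continuum limits for lattice models with bounded information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A field theory is predictive when finitely many measurements fix all its other predictions. This property is usually derived by expanding around a known fixed point. We derive it from an information-theoretic hypothesis. We consider all translation-invariant classical lattice models, with finite spin sets and finite short-range interactions, in which a cube carries boundedly many bits about the exterior of the threefold larger cube, at every scale and even when other spins are frozen. For fields obeying a polynomial short-distance bound, we prove that the continuum limits of the correlation functions at separated points form a compact set of finite box dimension. The dimension is bounded in terms of the dimension of space and the constant in the hypotheses alone. Moreover, one fixed finite list of linear measurements determines every such theory, with Hölder stability. No small coupling, reflection positivity or scale invariance is assumed. The hypotheses hold for the planar Ising and three-state Potts models at and above the critical temperature. For the critical three-dimensional Ising model, the information bound reduces to a hyperscaling estimate which we do not prove.

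---

The renormalisation group (RG) explains why a few measured numbers suffice to predict the long-distance behaviour of a system with arbitrarily many microscopic couplings [1, 2]. The explanation is local: one finds a fixed point and checks that it has finitely many unstable directions. Rigorous versions therefore concern small perturbations of a solvable model, such as a gaussian field [3] or the planar Ising model [4, 5].

Bény and Osborne [6], following related observations of Machta et al. [7], proposed a formulation which needs no fixed point. Alice holds a microscopic system, and Bob observes it with limited resolution. Systems which Bob cannot tell apart form an equivalence class, and the renormalised parameters label the classes. They identified the classes to first order around gaussian states, where they are labelled by low-momentum correlation functions. Later work treated interactions perturbatively [8] and related information-theoretic relevance to transfer-matrix spectra [9].

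Because this formulation does not single out a reference state, it raises a global question. If Alice may choose *any* local Hamiltonian, on *any* set of spins, does Bob still need only finitely many labels?

Our main result is that he does, provided Alice's system is classical, translation invariant, and obeys one scale-independent information bound. We know of no earlier theorem of this kind. Phase-space conditions in algebraic field theory control the fields of a single theory [10]. Finiteness properties of spaces of theories with boundedly many degrees of freedom have been conjectured in Ref. [11].

The proof borrows several ideas. We use auxiliary block spins which retain what a block knows about its distant environment, as proposed in Refs. [12]. Their effective Hamiltonians are local because the system conditioned on them mixes rapidly. This is the mechanism by which Haller and Kennedy [13] avoided the pathologies of Ref. [14]. We then treat the effective Hamiltonians of *all* models at *all* scales as one invariant set, and bound its dimension as Mallet-Paret and Mañé did for attractors [15]. Finally, the Bayesian recovery map of Ref. [6] translates observables between models which have no microscopic variables in common.

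## I. General framework

Fix $d\ge2$ and $H\ge1$. Distances are measured in the maximum norm. Constants $C,c>0$ depend only on $d$ and $H$, and may change from line to line.

A *model* consists of a finite set $S$ and a real function $J$ on $S^{\{0,1\}^d}$. Its Hamiltonian is the sum of the translates of $J$. There is no bound on $|S|$ or on $J$, so every finite-range interaction takes this form after spins are grouped.

For finite $V\subset\mathbb Z^d$, let $\gamma_V(\cdot|\xi)$ be the Gibbs distribution in $V$ with boundary condition $\xi$. We write $\gamma_Vf$ for the expectation of $f$, as a function of $\xi$. For a cube $Q$, let $3Q$ be the concentric cube with three times the side.

**Definition.** A model obeys the *information bound* if

$$
\gamma_V(\sigma_{V\cap Q}=a\,|\,\xi)\le e^H\,\gamma_V(\sigma_{V\cap Q}=a\,|\,\xi') \tag{1}
$$

for every cube $Q$, every $V\subset3Q$, every $a$, and all $\xi,\xi'$ which agree on $3Q\setminus V$. When $d=2$, we require this only if $V$ is the union of $Q$ and some of the eight surrounding squares.

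Thus no experiment in $Q$ yields a log-likelihood ratio larger than $H$ about the exterior of $3Q$. This is a scale-free relative of the Dobrushin–Shlosman conditions [16]. It asks for boundedness in place of decay, so it allows critical points.

Bob measures a real function $A$ of the spin at the origin, and its translates $A_x$. His unit of length is $\ell\ge1$ lattice spacings. Let $B_r=[-r,r)^d\cap\mathbb Z^d$. We call the triple (model, $A$, $\ell$) *admissible* if (1) holds and

$$
\|\gamma_{B_r}A\|_\infty\le H\Big(\frac{\ell}{r+1}\Big)^H\qquad\text{for integers }0\le r\le\ell-1. \tag{2}
$$

This says that $A$ has at most unit size at Bob's scale and grows at most polynomially at shorter distances.

A *probe* of type $(p,R)$, with $p\ge1$ and $R\ge2$, is a 1-Lipschitz function $\varphi:(\mathbb R^d)^p\to[-1,1]$ supported where all $|x_i|\le R$ and $|x_i-x_j|\ge1/R$ for $i\ne j$. The Gibbs state $\mu$ is unique (Section III), and Bob's data are the numbers

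$$
G(\varphi)=\ell^{-dp}\sum_{x_1,\dots,x_p}\varphi(x/\ell)\,\mu(A_{x_1}\cdots A_{x_p}).
$$

Apply $\gamma$ in the non-adjacent cubes $x_i+B_r$, with $r=\lfloor\ell/4R\rfloor$. By (2),

$$
|\mu(A_{x_1}\cdots A_{x_p})|\le\big(H(4R)^H\big)^p,\qquad |G(\varphi)|\le R^{bp}, \tag{3}
$$

where $b=3d+4H$. We therefore use the norm

$$
\|G\|=\sup_{p,R,\varphi}R^{-(b+1)p}|G(\varphi)|.
$$

By (3) and the Arzelà–Ascoli theorem, admissible data converge in this norm exactly when they converge on every probe.

Let $\mathcal G_\ell$ be the set of data of all admissible triples with unit of length at least $\ell$. The set of *continuum limits* is $\mathcal G=\bigcap_\ell\overline{\mathcal G_\ell}$. The spin set, the interaction and the observable may all change as the limit is taken.

**Theorem 1.** *There is an integer $k=k(d,H)$ such that, for $0<\epsilon\le1/2$ and $\ell\ge\epsilon^{-k}$, the set $\mathcal G_\ell$ is covered by at most $\epsilon^{-k}$ sets of diameter at most $\epsilon$. In particular, $\mathcal G$ is compact and has upper box dimension at most $k$.*

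**Theorem 2.** *There are $\theta>0$ and linear functionals $\Pi=(\Pi_1,\dots,\Pi_{2k+1})$, depending only on $d$ and $H$, such that*

$$
\|G-G'\|\le C\big(|\Pi(G)-\Pi(G')|+1/\ell\big)^\theta\qquad\text{for all }G,G'\in\mathcal G_\ell .
$$

*Each functional is an absolutely convergent series $\sum_jc_jG(\varphi_j)$. In particular, $\Pi$ is injective on $\mathcal G$.*

## II. Ising and Potts models

Consider the nearest-neighbour Ising ferromagnet in any magnetic field. We use Lemma 2.2 of Ref. [17], which rests on the Ding–Song–Sun inequality [18]. Freeze some spins, and let $I,I'$ be disjoint sets of other sites. The lemma states that changing the spins on $I'$ changes the probability of any configuration on $I$ by a factor at most $\exp(4\,\mathrm{artanh}\,q_0)$. Here $q_0$ is the zero-field correlation of the two spins obtained by contracting $I$ and $I'$, after deleting the frozen sites.

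Let $Z_{++}$ and $Z_{+-}$ be the zero-field partition functions of $3Q\setminus Q$ with equal and opposite constant boundary conditions on its two sides. Griffiths' inequality gives $q_0\le(Z_{++}-Z_{+-})/(Z_{++}+Z_{+-})$. Hence (1) holds whenever

$$
2\log(Z_{++}/Z_{+-})\le H\quad\text{for all }Q.
$$

For $d=2$ and $\beta\le\beta_c$, this follows from the crossing estimates of Ref. [19]. For $d=3$ at $\beta_c$, it is a form of Widom's hyperscaling hypothesis, which we do not prove.

Appendix C proves (1) for the planar zero-field Potts ferromagnet with $q=2,3$ and $\beta\le\beta_c$. Let $\pi(r)$ be the critical wired random-cluster probability of a connection from the origin to distance $r$. The standard crossing bound $\pi(r)\le C(\ell/r)^C\pi(\ell)$ gives (2) for $A=(\mathbf 1_{\sigma_0=1}-1/q)/\pi(\ell)$. For large $H$, the set $\mathcal G$ therefore contains the critical Ising correlations [20], the subsequential critical Potts limits, and the massive high-temperature limits of both.

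Some hypothesis like (1) is needed. Take the symmetric Gibbs state of a $q$-state Potts model at very low temperature, with $|A|\le1$. As $q$ and $A$ vary, the correlation functions approach the moments of an arbitrary distribution on $[-1,1]$. These form an infinite-dimensional set.

## III. Relevance around one state

From now on all models obey (1). Tile the lattice by equal cubes. Let $Q$ be a union of at most $m$ tiles, and let $Q^+$ also include their neighbours. Expand the probability of a configuration on $Q$ tile by tile, and apply (1) with the earlier tiles frozen. With $\Gamma=e^{mH}$, this gives

$$
\Gamma^{-1}\mu(f)\le\gamma_{Q^+}f\le\Gamma\mu(f)\qquad\text{for }f\ge0\text{ supported in }Q, \tag{4}
$$

for any Gibbs state $\mu$. On functions supported in $Q$, the map $\gamma_{Q^+}$ thus has a kernel bounded by $\Gamma$ relative to $\mu$. Its norm from $L^1(\mu)$ to $L^\infty$ is at most $\Gamma$, and so is its Hilbert–Schmidt norm on $L^2(\mu)$.

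In particular, $\gamma_{B_{3r}}$ maps functions on $B_r$ to functions on $B_{4r}$, and multiplies their oscillation by at most $1-e^{-H}$. Iteration gives

$$
\|\gamma_{B_R}f-\mu(f)\|_\infty\le C(r/R)^c\|f\|_\infty\qquad\text{for }f\text{ supported in }B_r. \tag{5}
$$

Hence $\mu$ is unique and translation invariant.

For the channel which erases a region $B$, the relevance of an observable $f$ in the sense of Ref. [6] is $\|\gamma_Bf\|_2^2/\|f\|_2^2$. Take $B=B_{3\cdot4^{m-1}r}$, and let $\eta_1\ge\eta_2\ge\cdots$ be the principal values of this ratio among observables in $B_r$. The map $\gamma_B$ is a product of $m$ maps of Hilbert–Schmidt norm at most $e^H$. The product of the first $j$ singular values is submultiplicative [21], so the arithmetic-geometric mean inequality gives

$$
\eta_j\le(\eta_1\cdots\eta_j)^{1/j}\le(e^{2H}/j)^m. \tag{6}
$$

**Lemma 1.** *For each $a>0$ there is $C_a=C_a(d,H)$ with the following property. For every model and all $r,m\ge1$, there is a list of at most $C_a^m$ functions $f^*$ on $B_r$ such that every $f$ on $B_r$ with $\|f\|_\infty\le1$ satisfies*

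$$
\|\gamma_{B_{3\cdot4^mr}}(f-f^*)\|_\infty\le4^{-am}
$$

*for some $f^*$ in the list.*

*Proof.* Use (6), followed by one more conditional expectation from $L^2$ to $L^\infty$. The functions $\gamma_{B_{3\cdot4^mr}}f$ then lie within $e^H(e^H/\sqrt j)^m$ of a $j$-dimensional space. For a fixed large $j$, this distance is at most $4^{-am}/8$. Cover the ball of radius 2 in that space by the usual volume argument, and choose representatives. ∎

## IV. Effective Hamiltonians

To compare models with different spins we need a common alphabet. We use auxiliary block spins, constructed in Appendix A. The *cells* of level $n$ are the cubes of side $\ell_n=ML^n$ in the standard tiling. We index them by $\mathbb Z^d$ and measure distances between them in these indices. The *variables* in such a cell are its spins and its block spins of levels at most $n$.

**Lemma 2.** *There are integers $M,D$ and $L\ge20$, depending only on $d$ and $H$, such that every model has block spins $\tau^n_x\in\{1,\dots,D\}$, for all $n\ge0$, with the following properties.*

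*(a) The variable $\tau^0_x$ is drawn from the spins in its cell, and $\tau^{n+1}_x$ from the variables $\tau^n$ in its cell. All draws use independent randomness. The stochastic matrix $T_n$ used at level $n$ is the same in every cell, and its entries are positive multiples of $1/L$.*

*(b) Let $V\subset W$ be finite sets of cells of level $n$. Let $f$ be a function of the variables in $V$, and $F$ an event of positive probability determined by the variables outside $W$. Then*

$$
\big|\mathbb E[f|\tau^n_W,F]-\mathbb E[f|\tau^n_W]\big|\le C|V|\,e^{-\mathrm{dist}(V,W^c)}\|f\|_\infty. \tag{7}
$$

Let $\Lambda_R=\{x:|x|<R\}$. For a function $u$ on $\{1,\dots,D\}^{\mathbb Z^d}$, let $\mathrm{var}_Ru$ be its largest change between configurations which agree on $\Lambda_R$. Define a strong and a weak norm by

$$
\|u\|_{\rm s}=\max\Big(\|u\|_\infty,\ \sup_{R\ge1}e^{R/5}\mathrm{var}_Ru\Big),\qquad
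\|u\|_{\rm w}=\max\Big(\|u\|_\infty,\ \sup_{R\ge1}e^{R/20}\mathrm{var}_Ru\Big).
$$

They satisfy

$$
\|u\|_{\rm w}\le2\|u\|_\infty^{3/4}\|u\|_{\rm s}^{1/4}. \tag{8}
$$

Applying (8) to the error made in truncating $u$ to $\Lambda_R$ shows that strongly bounded sets are totally bounded in the weak norm.

Let $\nu$ be the law of $\tau^n$. For a configuration $s$, let $s^\circ$ be $s$ with its value at the origin replaced by 1. For finite $W\ni0$,

$$
\frac{\nu(s_W)}{\nu(s^\circ_W)}=\mathbb E[g\,|\,\tau^n_W=s^\circ_W],\qquad g=\frac{T_n(s_0|\cdot)}{T_n(1|\cdot)}\in[1/L,L]. \tag{9}
$$

By (7), the logarithm of (9) changes by at most $Ce^{-R}$ as $W$ varies among the sets containing $\Lambda_R$. It therefore has a limit $h_n(s)$ as $W\uparrow\mathbb Z^d$, and

$$
\|h_n\|_{\rm s}\le C. \tag{10}
$$

The function $h_n$ encodes the effective Hamiltonian. Condition on $\tau^n=1$ in $W'\setminus W$, and let $W'\uparrow\mathbb Z^d$. Changing one site at a time shows that the law on $W$ converges to

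$$
\nu^1_W(s)\propto\exp\sum_{x\in W}h_n(s^{[x]}). \tag{11}
$$

Here $s^{[x]}$ is obtained by keeping $s$ on the sites of $W$ up to $x$ in lexicographic order, putting 1 elsewhere, and translating $x$ to the origin.

The next lemma, proved in Appendix B, says that one RG step makes the difference between two nearby models more local.

**Lemma 3.** *Suppose that two models, at possibly different levels $n$ and $n'$, satisfy $\|h'_{n'}-h_n\|_{\rm w}\le\delta\le1/2$ and $T'_{n'+1}=T_{n+1}$. Then*

$$
h'_{n'+1}-h_{n+1}=v+w,\qquad\|v\|_{\rm s}\le C\delta,\qquad\|w\|_{\rm w}\le C\delta^{9/8}.
$$

The difference may grow in size. Its improved locality is enough to count the possible effective theories.

**Proposition.** *For $0<\delta\le1/2$, all pairs (model, $n$) with $n\ge C\log(1/\delta)$ can be sorted into at most $\delta^{-C}$ classes such that, within a class, the laws of $(\tau^n_x)_{|x|\le1/\delta}$ differ by at most $\delta$ in total variation.*

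*Proof.* Fix a small constant $\delta_0$, and consider the pairs with $n\ge m$. By (10), we can sort them into boundedly many classes on which $h_{n-m}$ has weak diameter at most $\delta_0$.

Suppose that $h_{n-m+j}$ has weak diameter at most $\delta_j=2^{-j}\delta_0$ on a class. First split the class according to the next matrix $T$, which has boundedly many possible values. In each part, choose one member and compare all members with it by Lemma 3.

The functions $v/\delta_j$ lie in a fixed strongly bounded set. Another split into boundedly many parts therefore makes the weak diameter of $v$ at most $\delta_j/4$. On each resulting class, $h_{n-m+j+1}$ has weak diameter at most

$$
\delta_j/4+2C\delta_j^{9/8}\le\delta_j/2.
$$

After $m$ steps there are at most $C^{m+1}$ classes, and $\|h_n-h'_{n'}\|_\infty\le2^{-m}$ within each.

Take $W=\Lambda_N$. By (11), the laws $\nu^1_W$ of two members of a class differ by at most $2|W|2^{-m}$. By (5), the marginal of $\nu^1_W$ on $|x|\le1/\delta$ is within $C(\delta N)^{-c}$ of that of $\nu$. Choose $N$ to be a large power of $1/\delta$, and then $m$ to be a large multiple of $\log(1/\delta)$. ∎

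## V. Correlation functions

We now prove Theorem 1. By enlarging $k$, we may assume that $\epsilon$ is small. By (3), we need only consider probes with $R^p\le2/\epsilon$. Put $\delta=\epsilon^K$, where $K\ge4$ is chosen at the end. The constants below do not depend on $K$.

*Choice of scales.* Given an admissible triple with state $\mu'$ and observable $A'$, choose the level with $\delta^2\ell/L<\ell_n\le\delta^2\ell$. Put

$$
N=\lfloor\delta\ell/\ell_n\rfloor,\qquad r=N\ell_n.
$$

Then $\lfloor1/\delta\rfloor\le N\le L/\delta$ and $|r/\ell-\delta|\le\delta^2$. Write $[u]=B_{ur}$. For the functions introduced below, a subscript $z$ denotes translation by $rz$.

Sort the triples by the value of $N$, and by the Proposition with accuracy $\delta_*=\delta^{H+3}$. This is possible if $\ell\ge\delta^{-C}$, and gives at most $\delta^{-C}$ classes. In each class fix a reference triple, whose objects carry no prime. Each model uses its own $n$ and $r$, so $[u]$ consists of the same cell indices in both. All observables below lie within $\delta^{-3}$ cells of the origin, where the Proposition applies.

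Define

$$
O'=\gamma'_{[2]}\Big(r^{-d}\sum_{x\in[0,r)^d}A'_x\Big),\qquad
\rho=\Big\lfloor\frac1{100R\delta}\Big\rfloor,\qquad P'=\gamma'_{[\rho]}O'.
$$

By (2), $\|O'\|_\infty\le C\delta^{-H}$ and $\|P'\|_\infty\le CR^H$. Group the points in $G'(\varphi)$ into cubes of side $r$, and use (3) and the Lipschitz property. This gives

$$
\Big|G'(\varphi)-\delta^{dp}\sum_z\varphi(\delta z)\,\mu'\Big(\prod_iO'_{z_i}\Big)\Big|\le\delta R^{Cp}. \tag{12}
$$

The points $z_i$ which contribute are at mutual distance at least $100\rho$.

*Translating observables.* Let $f$ be a function of the spins in a set $V$ of cells, and let $V^+$ be the set of cells within distance $N$ of $V$. The Bayesian estimate of $f$ is $\hat f=\mathbb E[f|\tau_{V^+}]$, computed in the model to which $f$ belongs. By (7),

$$
|\mathbb E[(f-\hat f)F]|\le\delta_*\|f\|_\infty\|F\|_\infty \tag{13}
$$

whenever $F$ depends only on $\tau^n$ and on the spins outside $V^+$.

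A function of the block spins makes sense in both models. In the reference model, set

$$
O=\mathbb E[\hat O'(\tau)|\sigma],\qquad P=\mathbb E[\hat P'(\tau)|\sigma].
$$

These are supported in $[4]$ and $[\rho+2]$, and obey the same bounds as $O'$ and $P'$.

The Markov property lets us replace each $O'_{z_i}$ in (12) by $P'_{z_i}$. Next replace these, one at a time, by $\hat P'_{z_i}$, using (13). Finally exchange the two block-spin laws. Distinct block spins are independent given $\sigma$, so

$$
\Big|\mu'\Big(\prod_iO'_{z_i}\Big)-\mu\Big(\prod_iP_{z_i}\Big)\Big|\le\delta R^{Cp}. \tag{14}
$$

The function $P$ depends on the probe, whereas $O$ does not. We claim that they have almost the same effect at a distance. Let $g$ be the sign of $\gamma_{[2\rho]}(O-P)$, which is supported in $[2\rho+1]\setminus[2\rho]$. Up to errors $C\delta_*\delta^{-H}=C\delta^3$, we have

$$
\|\gamma_{[2\rho]}(O-P)\|_1=\mathbb E[g(\hat O'-\hat P')]\approx\mathbb E[\hat g(\hat O'-\hat P')]\approx\mathbb E'[\hat g(\hat O'-\hat P')]\approx\mathbb E'[\hat g(O'-P')].
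$$

The first and third approximations use (13), and the second uses the Proposition. The last expression vanishes, because $\hat g$ involves only cells outside $[\rho]$. By (4),

$$
\|\gamma_{[9\rho]}(O-P)\|_\infty\le\delta. \tag{15}
$$

*Counting observables.* Let $m$ be maximal with $12\cdot4^m\le\delta^{-1/2}$, and note that $\delta^{-1/2}\le\rho$. Apply Lemma 1 to the reference model, in the cube $[4]$, with a large constant $a$. After rescaling, it gives a list of at most $\delta^{-C}$ functions on $[4]$. One of them, $O^*$, chosen independently of the probe, satisfies $\|\gamma_{[9\rho]}(O-O^*)\|_\infty\le\delta$.

With (15), this gives $\|\gamma_{[9\rho]}(P-O^*)\|_\infty\le2\delta$. Apply the Markov property in the translates of $[9\rho]$, and exchange the factors one at a time. Each factor is bounded by $CR^H$. Combining the result with (12) and (14), we obtain

$$
\Big|G'(\varphi)-\delta^{dp}\sum_z\varphi(\delta z)\,\mu\Big(\prod_iO^*_{z_i}\Big)\Big|\le\delta R^{Cp}\le\epsilon^K(2/\epsilon)^C.
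$$

For large $K$ this is at most $\epsilon/2$. The sum depends on the original triple only through its class and $O^*$. There are at most $\epsilon^{-CK}$ such choices, which proves Theorem 1. ∎

## VI. Renormalisation

We prove Theorem 2 by random projection, adapting the argument of Hunt and Kaloshin [22].

For $j\ge1$, choose a $2^{-j}$-net $X_j\subset\mathcal G_{2^{kj}}$ with at most $2^{kj}$ points. For each pair $G,G'\in X_j$, choose a normalised probe $\psi(G)=R^{-(b+1)p}G(\varphi)$ with $|\psi(G-G')|\ge\|G-G'\|/2$. Let $\Psi_j$ be the list of these probes, and set

$$
\Pi=\sum_{j\ge1}2^{-(2k+1)j}\sum_{\psi\in\Psi_j}u_{j,\psi}\,\psi ,
$$

where the $u_{j,\psi}$ are independent and uniform in $[-1,1]^{2k+1}$. This map has norm at most 1.

Let $m=(2k+1)(2k+2)+1$. Suppose that $Z$ is a difference of two points of $X_{mj}$, with $\|Z\|\ge8\cdot2^{-j}$. Approximating both points in $X_j$ gives some $\psi\in\Psi_j$ with $|\psi(Z)|\ge2^{-j}$. Conditioning on all the other coefficients, we find

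$$
\mathbb P\big(|\Pi(Z)|\le3\cdot2^{-mj}\big)\le\big(3\cdot2^{(2k+2-m)j}\big)^{2k+1}.
$$

There are at most $2^{2kmj}$ such $Z$, so these probabilities sum to at most $C2^{-j}$. By the Borel–Cantelli lemma, we can fix $\Pi$ and $j_0$ such that none of these events occurs for $j\ge j_0$.

Now let $G,G'\in\mathcal G_\ell$ satisfy $|\Pi(G-G')|+1/\ell\le2^{-kmj}$ for some $j\ge j_0$. The difference $Z$ of their approximants in $X_{mj}$ has $|\Pi(Z)|\le3\cdot2^{-mj}$. Hence $\|Z\|<8\cdot2^{-j}$, and $\|G-G'\|\le10\cdot2^{-j}$. Taking the largest such $j$ proves Theorem 2 with $\theta=1/(km)$. If there is no such $j$, the bound $\|G-G'\|\le1$ suffices. ∎

The numbers $\Pi(G)$ are renormalisation conditions which serve all admissible models at once. Two microscopic systems with the same values differ, for Bob, by at most $C\ell^{-\theta}$.

They also obey a closed RG law. For $s\ge1$, the substitution $(A,\ell)\mapsto(s^{-H}A,\ell/s)$ preserves admissibility whenever $\ell\ge s$. It induces a semigroup of continuous maps of $\mathcal G$, which magnify short distances. Since $\Pi$ is a homeomorphism from $\mathcal G$ onto its image, this semigroup acts on a compact subset of $\mathbb R^{2k+1}$. The values of $2k+1$ running parameters at one scale thus determine their values at all shorter distances, without truncation.

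## VII. Concluding remarks

Under the bounds (1) and (2), the equivalence classes of Bény and Osborne can be labelled by finitely many numbers in the continuum limit. This holds simultaneously for all fixed points in the class and for all flows between them, without identifying any of them. In particular, every family of continuum limits in the class, including any manifold of fixed points, has box dimension at most $k$.

The bound on $k$ is very large, and the proof does not give the exact number of parameters near a particular critical point. We have also not shown that $\mathcal G$ is a manifold. Our hypotheses exclude phase coexistence and hard constraints, and we have not treated quantum states, for which (7) would need a replacement. It remains open whether the scale-invariant elements of $\mathcal G$ form finitely many connected families, as the conjectures of Ref. [11] would suggest.

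## Appendix A: Construction of the block spins

Divide a cell of side $Mr$ into $M^d$ tiles of side $r$. Let $Q_j$ be the cell with its $j$ outer layers of tiles removed. We call $Q_6$ the *core* and $Q_0\setminus Q_1$ the *frame*. Fix $\epsilon_0>0$ so that $\epsilon_1=(1+2\cdot3^d)\epsilon_0$ satisfies $5^d\epsilon_1\le e^{-2}$.

To *reveal* a set of spins in two systems means to sample it from an optimal coupling of the two conditional laws, given everything revealed so far.

### 1. Frozen cores

We claim that $M$ can be chosen so that the following holds for every $r$.

> Take a cell together with some of its neighbours, and freeze their cores. Two boundary conditions which agree on these cores and on the remaining neighbours give laws for the central cell which differ by at most $\epsilon_0$ in total variation.

Let $d=2$, and let $M$ be a large multiple of 12. The central cell communicates with the exterior of the $3\times3$ block through at most eight straight corridors. Each has length $(M-12)r$, width $6r$ or $12r$, and frozen walls on which the two systems agree.

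Cut each corridor into squares. Starting from its outer end, reveal every second square until one agrees. By (1), each attempt succeeds with probability at least $e^{-H}$. Once every corridor is blocked, the two interior laws coincide. The probability of failure is at most $8(1-e^{-H})^{M/24-2}$, which proves the claim.

For $d\ge3$, we first show that thin regions transmit little information. Suppose that the set $V$ in (1) lies in $w$ consecutive coordinate hyperplanes and meets $Q$, and that $Q$ has side $\rho\ge w+2$. Stack $m=\lfloor\rho/(w+2)\rfloor$ translates of $V$ in the normal direction, among the hyperplanes which meet $Q$. Give each translate its own copy of the boundary condition on $w+2$ hyperplanes. The copies are independent, so their likelihood ratios multiply. Applying (1) to the stack shows that (1) holds for $V$ with $H/m$ in place of $H$. The total variation distance is therefore at most $Cw/\rho$.

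Choose lengths $6r=\rho_0<\dots<\rho_d=Mr/(10d)$ with $\rho_j\ge100\rho_{j-1}$. Let $U_j$ be the set of sites having at least $j+1$ coordinates within $\rho_j$ of $Mr\mathbb Z$. All unfrozen sites lie in $U_0$, and $U_d$ is empty. Let $N_j$ be the set of sites within $(1-j/d)Mr$ of the central cell.

At stage $j=1,\dots,d$, assume that all revealed spins agree, and that all remaining free sites of $N_{j-1}$ lie in $U_{j-1}$. Cover $N_j\cap(U_{j-1}\setminus U_j)$ by grid cubes $Q$ of side $\lfloor\rho_j/4\rfloor$ which meet it. Each $3Q$ lies in $N_{j-1}$.

Each $Q$ contains a site with exactly $j$ coordinates within $\rho_{j-1}$ of $Mr\mathbb Z$, and with its other coordinates farther than $\rho_j$. Hence $3Q\cap U_{j-1}$ lies in a slab of thickness at most $2\rho_{j-1}+1$. Reveal the cubes in turn, stopping at any disagreement. Each fails with probability at most $C\rho_{j-1}/\rho_j$, and success restores the assumption for the next stage.

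After stage $d$, the central cell agrees. The total probability of failure is at most

$$
C\sum_{j=1}^d(Mr/\rho_j)^d\,\rho_{j-1}/\rho_j.
$$

This is less than $\epsilon_0$ if we choose the ratios $\rho_{d-1}/(Mr),\dots,\rho_1/(Mr)$ successively small, and then $M$ large. This fixes $M$.

### 2. Channels which imitate freezing

For a core configuration $a$, let $F_a=\gamma_{Q_1}\mathbf 1_a/\mu(a)$. This is a function of the frame. Consider a channel $\lambda_t(\sigma)>0$ which reads only $Q_1$ and has output $t$. Call it *sharp* if for each $t$ there is $a(t)$ such that

$$
\log\big(\gamma_{Q_1}\lambda_t/F_{a(t)}\big)
$$

has oscillation at most $\epsilon_0$. We show that (7) holds at any level whose channel from the original spins is sharp, with a constant depending only on $d$.

Condition on the outputs $t_x$ in $W$ and on the spins outside $W$. The frames in $W$ then form a Markov field, with weight proportional to their Gibbs marginal times $\prod_x\gamma_{Q_1}\lambda_{t_x}$. Freezing the cores at $a(t_x)$ would give the factors $F_{a(t_x)}$ instead. On at most $3^d$ cells, the two conditional laws differ by at most $3^d\epsilon_0$. The claim of the previous subsection therefore holds for the frames, with $\epsilon_1$ in place of $\epsilon_0$.

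We now use disagreement percolation [23]. Take two boundary conditions, and call the cells outside $W$ *bad*. While there is an unrevealed cell at distance exactly 2 from the bad set, reveal its frame, and call the cell bad if the two copies differ. The neighbours of this cell are unrevealed or agree, so it becomes bad with conditional probability at most $\epsilon_1$.

When this process stops, agreeing frames separate the bad set from all cells at distance at least 3 from it. These cells can be coupled identically. Given its frame and output, each cell's remaining variables have the same law in both systems.

A disagreement in $V$ thus requires a chain of $j\ge(\mathrm{dist}(V,W^c)-1)/2$ distinct bad cells in $W$, with steps of length at most 2, starting within distance 1 of $V$. Its probability is at most

$$
|V|\sum_{j\ge(\mathrm{dist}(V,W^c)-1)/2}(5^d\epsilon_1)^j\le C|V|e^{-\mathrm{dist}(V,W^c)}.
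$$

Both expectations in (7) are averages over the spins outside $W$, so (7) follows.

### 3. A bounded alphabet

Let $\Gamma=e^{HM^d}$. By (4), $\Gamma^{-1}\le F_a\le\Gamma$. Write

$$
F_a=\gamma_{Q_1}\gamma_{Q_3}\gamma_{Q_5}\big(\mathbf 1_a/\mu(a)\big).
$$

The innermost map produces a function bounded by $\Gamma$. The middle map has Hilbert–Schmidt norm at most $\Gamma$. The outer map has norm at most $\Gamma$ from $L^2$ to $L^\infty$. For every $j$, all the $F_a$ therefore lie within $\Gamma^3/\sqrt j$ of a $j$-dimensional space.

Put $\kappa=\epsilon_0/(20\Gamma^2)$. We can sort the core configurations into $D=D(d,H)$ classes, possibly empty, on each of which $F_a$ has sup-norm diameter at most $\kappa$. Merge all classes of probability less than $\kappa/D^2$ into the most probable class. They make up a fraction at most $\kappa$ of the merged class.

Let $\lambda^*$ report the class of the core. For the merged class, it reports one of the merged labels uniformly at random. Every output then has probability $p_t\ge\kappa/D^2$, and

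$$
\|\gamma_{Q_1}\lambda^*_t/p_t-F_{a(t)}\|_\infty\le2\Gamma\kappa
$$

for a suitable $a(t)$. Consequently, any positive channel which reads only $Q_1$ and satisfies

$$
\|\gamma_{Q_1}(\lambda_t-\lambda^*_t)\|_\infty\le\kappa^2/D^2\quad\text{for all }t \tag{16}
$$

is sharp. Indeed, $\gamma_{Q_1}\lambda_t/(p_tF_{a(t)})$ then lies within $3\Gamma^2\kappa$ of 1.

### 4. Iteration

Let $L$ be a large multiple of $M$. Any probability vector with $D$ entries can be rounded to one whose entries are positive multiples of $1/L$, with error $O(D/L)$. At level 0, we round $\lambda^*$.

Suppose that level $n$ is sharp. In a cell of level $n+1$, let $W$ be the set of level-$n$ cells in $Q_1$. With $\lambda^*$ constructed for the larger cell, put

$$
T^*(t|\tau^n_W)=\mathbb E[\lambda^*_t(\sigma)\,|\,\tau^n_W].
$$

Obtain $T_{n+1}$ by rounding $T^*$. The core is at least $5L/M$ small cells away from $W^c$. Apply (7), with $F$ specifying the frame of the large cell, and average over $\tau^n_W$ given $F$. For the composite channel from the spins to $\tau^{n+1}$, the left side of (16) is at most

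$$
CL^de^{-5L/M}+CD/L.
$$

For large $L$, independently of $n$ and of the model, (16) holds. Level $n+1$ is therefore sharp, which proves Lemma 2. ∎

## Appendix B: Comparing two models

We prove Lemma 3. Only the unprimed model's mixing is used to estimate the linear term, so no interpolation between the models is needed.

Write $T$ for the common matrix, $s$ for the finer block spins, and $t$ for the coarser ones. Let $W=\Lambda_N$ be a set of coarse cells, with $N=\lceil2\log(1/\delta)\rceil$. Using (11) on the fine cells of $W$, define

$$
Z(t)=\sum_s\nu^1_W(s)\prod_{y\in W}T(t_y|s),
$$

where each factor reads $s$ in the cell $y$. Let $\pi^t$ be the corresponding probability distribution of $s$.

This distribution is a limit of laws conditioned on $\tau^{n+1}_W=t$ and on events outside $W$. Hence (7) applies to it. With $g=T(t_0|s)/T(1|s)$, we have $Z(t)/Z(t^\circ)=\pi^{t^\circ}(g)$. Comparison with (9) gives

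$$
h_{n+1}(t)=\log\frac{Z(t)}{Z(t^\circ)}+O(\delta^2).
$$

The same holds for the primed model.

By (11), $Z'(t)$ is a constant multiple of $Z(t)\pi^t(e^U)$, where

$$
U=\sum_{y\in W}U_y,\qquad U_y(s)=\sum_{x\text{ in cell }y}(h'_{n'}-h_n)(s^{[x]}).
$$

We have $\|U\|_\infty\le CN^d\delta$ and $|\log\pi^t(e^U)-\pi^t(U)|\le\|U\|_\infty^2/2$. Therefore

$$
h'_{n'+1}-h_{n+1}=v+w,\qquad v(t)=\pi^t(U)-\pi^{t^\circ}(U),\qquad\|w\|_\infty\le C\delta^{3/2}.
$$

Each $U_y$ is bounded by $C\delta$. Since $L\ge20$, it is within $C\delta e^{-L\rho/20}\le C\delta e^{-\rho}$ of a function of the fine block spins within $\rho$ coarse cells of $y$.

Write $v=\sum_yv_y$ accordingly. Then

$$
v_y=\mathrm{Cov}_{\pi^{t^\circ}}(g,U_y)/\pi^{t^\circ}(g).
$$

Truncate $U_y$ at radius $\lfloor|y|/2\rfloor$. By (7), conditioning on the variables which the truncation reads changes the mean of $g$ by at most $Ce^{-|y|/2}$. Hence

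$$
\|v_y\|_\infty\le C\delta e^{-|y|/2}. \tag{17}
$$

Next let $t$ and $\tilde t$ agree on $\Lambda_R$, with $R\le N$. For $|y|\le R/2$, truncate $U_y$ at radius $\lfloor R/4\rfloor$ and apply (7) in $\Lambda_R$. This gives

$$
|v_y(t)-v_y(\tilde t)|\le C\delta R^de^{-R/4}.
$$

For the other $y$, use (17). Summing yields $\mathrm{var}_Rv\le C\delta e^{-R/5}$. For $R>N$, the variation vanishes. Thus $\|v\|_{\rm s}\le C\delta$.

Finally, (10) now gives $\|w\|_{\rm s}\le C$, and (8) gives $\|w\|_{\rm w}\le C\delta^{9/8}$. ∎

## Appendix C: Planar Potts models

Let $q\in\{2,3\}$ and $0\le\beta\le\beta_c$. Let $Q$ and $V$ be as in the planar form of (1). The bound is immediate when the side $r$ of $Q$ is bounded, so assume that $r$ is large. Fix the spins in the frozen neighbouring squares, and put $U=V\setminus Q$.

Let $Z(a,\xi)$ be the partition function with $\sigma_Q=a$. Let $\Sigma$ be the set of sites of $U$ at distance $\lfloor r/2\rfloor$ from $Q$. By the Markov property, the law of the spins $\zeta$ on $\Sigma$ has the form

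$$
P_{a,\xi}(\zeta)=X_a(\zeta)Y_\xi(\zeta)/Z(a,\xi).
$$

The Cauchy–Schwarz inequality gives

$$
1-\|P_{a,\xi}-P_{a',\xi'}\|_{\rm TV}\le\sum_\zeta\sqrt{P_{a,\xi}(\zeta)P_{a',\xi'}(\zeta)}\le\sqrt{\frac{Z(a,\xi')Z(a',\xi)}{Z(a,\xi)Z(a',\xi')}}.
$$

If the left side is at least $c$, then clearing denominators and summing over $a'$ gives (1) with $e^H=c^{-2}$. It thus suffices to couple the two systems so that they agree on $\Sigma$ with probability at least $c$.

Use the random-cluster representation [24] on the edges meeting $U$. For either boundary condition, the edge law is the wired measure $\phi$, conditioned on the decreasing event that no open path joins boundary sites of different colours. By the FKG inequality, both edge laws can be coupled below $\phi$, one edge at a time.

In this coupling, explore the sites of $U$ joined to $Q$ or to the exterior of $3Q$ by $\phi$-open paths in $U$. The edges from the explored part to the rest of $U$ are closed in both systems. The remaining spins therefore have the same law in both. They can be made to agree on $\Sigma$ unless the exploration reaches it.

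Consider the square rings at distances $[r/8,r/4]$ and $[3r/4,7r/8]$ from $Q$. Their sides meet $U$ in at most sixteen rectangles of bounded aspect ratio, overlapping at the corners. If each rectangle is crossed along its ring by a dual-open path, the exploration cannot reach $\Sigma$.

Theorem 7 of Ref. [25] states that, for $1\le q<4$, critical crossing probabilities of rectangles of fixed aspect ratio are bounded below, even with free boundary conditions on the rectangle itself. By duality and monotonicity, each of our dual crossings has $\phi$-probability bounded below. The FKG inequality gives the same for their intersection. ∎
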